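\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\tf}{\tilde f}
\newcommand{\xin}{x_{\rm in}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Restore}{Restore}
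\DeclareMathOperator{\Estimate}{Estimate}
\DeclareMathOperator{\Mean}{Mean}

\title{A first-order method for deterministically constrained stochastic nonconvex optimization with sample complexity governed by the dimension of the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a nonconvex expectation in $\R^n$ subject to deterministic constraints that satisfy an error bound with exponent $\theta\ge1$. Under average smoothness, Lu, Mei and Xiao find a point that is $\epsilon$-feasible with certainty and $\epsilon$-stationary in expectation from $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ samples. We show that $\tO(d\epsilon^{-2})$ samples suffice under the same assumptions, and even without average smoothness. For $\theta<3/2$, the number $d$ is the dimension of the \emph{feasible set}, and $n$ enters only through logarithms. For larger $\theta$, one may take $d=n$, or $n$ minus the number of singular values of the constraint Jacobian that stay away from zero. The exponent $2$ is optimal. The main step is geometric: the error bound forces the nearly feasible points to have metric entropy $\tO(d)$, although no parametrization or volume bound is assumed. A surely feasible method never leaves these points, and so it can reuse one small pool of samples. For $\theta=1$ and under average smoothness, our method needs $\tO(\epsilon^{-3})$ gradient and constraint evaluations. On a bounded domain with fixed $d\ge2$, the number of gradient evaluations drops to $\tO(\epsilon^{-3+1/(d-1)})$.
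\end{abstract}

\noindent\textbf{Keywords:} stochastic nonconvex optimization, error bound, variance reduction, sample reuse, metric entropy, sample complexity

\section{Introduction}\label{intro}

This paper is concerned with the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\E[\tf(x,\xi)]\quad\text{s.t.}\quad c(x)=0.
\end{equation}
Here $X\subseteq\R^n$ is a closed convex set onto which one can project, $c:\R^n\to\R^m$ is smooth and deterministic, and $f$ is accessible through samples of $\xi$ and the gradients $\nabla\tf(\cdot,\xi)$. Write
\[
\res(x,\lambda):=\dist\big(0,\nabla f(x)+\nabla c(x)\lambda+\cN_X(x)\big).
\]
Following Lu, Mei and Xiao \cite{LMX}, we call a random point $x\in X$ an $\epsilon$-\emph{surely feasible stochastic stationary point} ($\epsilon$-SFSSP) if $\|c(x)\|\le\epsilon$ always holds and $\E[\res(x,\lambda)]\le\epsilon$ for some random $\lambda$. As in \cite{LMX}, the \emph{sample complexity} counts the samples of $\xi$, and the \emph{first-order operation complexity} counts the evaluations of $\nabla\tf$.

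Without constraints, stochastic gradient descent needs $\cO(\epsilon^{-4})$ samples \cite{GL}. Variance reduction lowers this to $\tO(\epsilon^{-3})$ when $\tf$ is smooth on average \cite{CO,Fang}. Both orders are optimal as numbers of oracle calls if the dimension may grow polynomially with $1/\epsilon$ \cite{Arj}. Recent lower bounds on oracle calls, for second-order stationarity, also allow stored samples to be queried again \cite{Chen26}.

With deterministic nonlinear constraints, quadratic penalty and augmented Lagrangian methods achieve feasibility in expectation from $\tO(\epsilon^{-4})$ or $\tO(\epsilon^{-3})$ samples \cite{AW,SWW}. The work closest to ours is \cite{LMX}, which achieves feasibility with certainty under the error bound \eqref{eb} below. Its main theorem gives sample and operation complexity $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ under average smoothness. Its second theorem gives $\tO(\epsilon^{-\max\{4,2\theta\}})$ when only $f$ is smooth. Later papers treat regularized objectives \cite{LCW} and stochastic constraints \cite{Cui}. To our knowledge, the best sample bound stated for \eqref{prob} under such moment assumptions is still of order $\epsilon^{-3}$; see the account in \cite[Section 1]{Cui}.

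These methods discard each sample after one iteration. The authors of \cite{LMX} ask whether a sample average approximation, which keeps its samples, can match their bounds. Uniform convergence of empirical gradients \cite{FSS,MBM} and of medians of block averages \cite{CSX} is known, with $\tO(n\epsilon^{-2})$ samples. Those results need light tails, and they pay for the ambient dimension $n$. Under equality constraints, $n$ may far exceed the number of degrees of freedom. A discretized control problem, for example, can have a few controls and an arbitrarily large state.

We show that only the degrees of freedom have to be paid for. This does not follow from local regularity of the feasible set. A curve of bounded curvature in a ball of fixed radius can pass through exponentially many (in $n$) well-separated points, and the usual covering bounds for manifolds accordingly involve their volume \cite{NSW}. We prove that the global error bound rules out such growth. It yields a Lipschitz map from the convex set $X$ into the nearly feasible points, and this map carries local dimension bounds to all scales.

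Our contributions are the following.
\begin{itemize}
\item We bound the covering numbers of the nearly feasible set independently of $n$ (Theorem \ref{thm:geo}). For $\theta<3/2$, the bound involves only the dimension $d$ of the feasible set and the constants in the assumptions of \cite{LMX}.
\item We propose a method that finds an $\epsilon$-SFSSP from $\tO(d\epsilon^{-2})$ samples under bounded variance (Theorem \ref{thm:alg} and Corollary \ref{cor}). The choice $d=n$ is available for every $\theta\ge1$. With it, none of the sample, gradient and constraint counts is of higher order in $1/\epsilon$ than in \cite{LMX}.
\item Under average smoothness, on a bounded domain and for fixed $d\ge2$, the same method has operation complexity $\tO(\epsilon^{-3+1/(d-1)})$.
\end{itemize}
The method uses only block averages over a sample that can be drawn in advance, so it answers the question of \cite{LMX} for a robust form of sample average approximation. Minimizing the ordinary sample average can fail for any sample size (Proposition \ref{prop}).

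Subsection \ref{sec:not} fixes the notation and assumptions. Section \ref{sec:geo} states the covering theorem, and Section \ref{sec:alg} presents the method and its complexity. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:end} lists open questions.

\subsection{Notation, terminology, and assumptions}\label{sec:not}

The norm is Euclidean, and $\cB(r)$ is the closed ball of radius $r$ about the origin. For a closed convex set $C$, we write $\Pi_C$ for the projection and $\cN_C$ for the normal cone. The matrix $\nabla c$ is the transposed Jacobian. Put
\[
X_t:=\{x\in X:\|c(x)\|\le t\},\qquad F:=X_0.
\]
The tangent cone $T_F(x)$ consists of the limits of $(y_k-x)/s_k$ with $y_k\in F$ and $s_k\downarrow0$. We define
\[
\dim F:=\max_{x\in F}\ \dim\spn T_F(x).
\]
This is the usual dimension when $F$ is a $C^1$ manifold or a convex set.

Let $\Cov(A,u)$ be the least number of sets of diameter at most $u$ that cover $A$. We use the standard fact that a ball of radius $a$ in a space of dimension at most $d$ can be covered by at most $(1+2a/b)^d$ balls of radius $b$.

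The first assumption is \cite[Assumption 1]{LMX}.

\begin{assumption}\label{a1}
\begin{enumerate}
\item Problem \eqref{prob} has a finite optimal value, and so does the problem defining $Q_1^*:=\min_{x\in X}\{f(x)+\|c(x)\|^2/2\}$.
\item Near $X$, the function $f$ is differentiable and $L_f$-Lipschitz.
\item For $x\in X$, the vector $\nabla\tf(x,\xi)$ has mean $\nabla f(x)$, and $\E\|\nabla\tf(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\item Near $X$, the maps $c$ and $\nabla c$ are Lipschitz with constants $L_c$ and $L_{\nabla c}$. On $X$, one has $\|c(x)\|\le C_c$ and, for some $\gamma>0$ and $\theta\ge1$,
\begin{equation}\label{eb}
\dist\big(0,\nabla c(x)c(x)+\cN_X(x)\big)\ge\gamma\|c(x)\|^\theta .
\end{equation}
\end{enumerate}
\end{assumption}

We also use one of the two smoothness conditions of \cite{LMX}. The first implies the second.

\begin{assumption}\label{a2}
$\E\|\nabla\tf(x,\xi)-\nabla\tf(y,\xi)\|^2\le\Lambda^2\|x-y\|^2$ for all $x,y\in X$.
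\end{assumption}

\begin{assumption}\label{a3}
$\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|$ for all $x,y\in X$.
\end{assumption}

After enlarging them, we may suppose that $L_f,L_c,C_c,\sigma,\Lambda\ge1$. The function $h:=\|c\|^2/2$ has an $L$-Lipschitz gradient on $X$, where $L:=L_c^2+C_cL_{\nabla c}\ge1$. For $\theta<2$, set
\[
\mu:=2C_c+\frac{16}{\gamma(2-\theta)}.
\]
The starting point $\xin\in X$ is arbitrary. Unless stated otherwise, the constants in $\cO(\cdot)$ depend only on the constants above, on $f(\xin)-Q_1^*$, and on the parameters $\kappa,\omega$ of Definition \ref{def:flat}. They do not depend on $n$, $m$ or $d$. The symbol $\tO(\cdot)$ also hides logarithmic factors, including powers of $\log n$.

\begin{rem}
Assumption \ref{a1} allows $\dim F\ll n$. Let $X=U\times Y$, with $U\subset\R^d$ and $Y\subset\R^{n-d}$ compact and convex. Let $c(u,y)=y-\Psi(u,y)$, where $\Psi$ is smooth, maps $X$ into $Y$, and satisfies $\|\nabla_y\Psi\|\le1/2$. Testing with the feasible direction $(0,-c(x))$ gives \eqref{eb} with $\theta=1$ and $\gamma=1/2$. Moreover, $\dim F\le d$ for every $n$. Our results do not require such a splitting of the variables.
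\end{rem}

\section{A covering theorem for the nearly feasible set of problem \eqref{prob}}\label{sec:geo}

This section bounds the size of $X_t$. We start from a local property.

\begin{defi}\label{def:flat}
Let $d\ge1$ be an integer, $\kappa\ge1$ and $\omega\in(1/2,1]$. The constraints are \emph{$(d,\kappa,\omega)$-flat} if for each $x\in X$ there is a linear subspace $V_x$ of dimension at most $d$ such that
\begin{equation}\label{flat}
\dist(y-x,V_x)\le\kappa\big(\|c(x)\|^\omega+\|c(y)\|^\omega+\|y-x\|^{2\omega}\big)\qquad\forall y\in X.
\end{equation}
\end{defi}

Flatness always holds with $d=n$. The next theorem gives smaller values of $d$ and turns flatness into a global bound. It is proved in Subsection \ref{sec:pf-geo}.

\begin{thm}\label{thm:geo}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item If $\theta<3/2$, then the constraints are $(d,\kappa,2-\theta)$-flat with $d=\max\{1,\dim F\}$, where $\kappa$ depends only on the constants in Assumption \ref{a1}(iv).
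\item Let $s\in(0,1]$. If $\nabla c(x)$ has at least $n-d$ singular values of size at least $s$ at every $x\in X_s$, then the constraints are $(d,(1+L_{\nabla c})/s,1)$-flat.
\item Let the constraints be $(d,\kappa,\omega)$-flat, and put $a_0:=(16\kappa)^{-1/(2\omega-1)}$. There is a constant $C_0$, depending only on $\kappa$, $\omega$ and the constants in Assumption \ref{a1}(iv), such that
\begin{equation}\label{cover}
\Cov(A,u)\le\big[(2+R)\log_2(1/u)\big]^{C_0d}\,u^{-d}
\end{equation}
whenever $t>0$, $A\subseteq X_t$, $\diam A\le R$ and $16\kappa t^\omega\le u\le a_0/2$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\theta=1$, statement (i) is close to Federer's characterization of sets of positive reach \cite{Fed}. The main point is statement (iii). It holds for every $\theta\ge1$ and for unbounded $X$, and neither $n$ nor a volume appears in it.
\end{rem}

\section{A stochastic first-order method with reused samples for problem \eqref{prob}}\label{sec:alg}

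The method takes projected gradient steps on a penalty function and keeps every iterate in $X_\delta$. It renews its estimate of $\nabla f$ each time it has traveled a distance of order $\epsilon$. Stochastic gradients are evaluated only at rounded, nearly feasible points. By Theorem \ref{thm:geo} there are few such points, and one pool of samples serves them all.

Several ingredients are borrowed. Truncating the estimate to $\cB(L_f)$ to obtain sure feasibility is the idea of \cite{LMX}. Same-sample differences come from \cite{CO,Fang}, and multilevel arrangements of them appear in \cite{Arora,Hein}. Renewal by path length is used in \cite{Zhou}. The selection rule for block averages is from \cite{HS,NY}, its use over a net follows \cite{CSX}, and subsampling a reused pool to save work appears in \cite{FRR}.

\paragraph{Restoration.} Let $S(x):=\Pi_X(x-\nabla h(x)/L)$. For $t>0$, let $\Restore(x,t)$ be the first of $x,S(x),S^2(x),\dots$ that lies in $X_t$. It exists by Lemma \ref{l:restore}.

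\paragraph{Parameters.} Fix $\epsilon,p\in(0,1)$ and put $r:=\epsilon/(160\Lambda)$. Choose tolerances $0<\delta'\le\delta\le\epsilon$ such that
\begin{equation}\label{tol}
\delta'=\delta,\qquad\text{or else}\qquad \theta=1\ \text{ and }\ \delta\le r/\mu .
\end{equation}
Let $z_0:=\Restore(\xin,\delta/2)$, and let $\Delta\ge\max\{1,f(z_0)-\inf_Xf\}$. Set
\begin{equation}\label{par}
\rho:=\frac{10L_f}{\gamma\delta^\theta},\qquad
\eta:=\min\Big\{\frac1{\rho L},\frac r{L_f+\rho L_c\delta}\Big\},\qquad
K:=\Big\lfloor\frac{16\Delta}{\epsilon r}\Big\rfloor+1.
\end{equation}
The penalty and the associated multiplier are
\[
P(x):=\frac\rho2\dist^2\big(c(x),\cB(\delta/2)\big),\qquad
\lambda(x):=\rho\big(c(x)-\Pi_{\cB(\delta/2)}(c(x))\big),
\]
so that $\nabla P(x)=\nabla c(x)\lambda(x)$. Finally, choose $H\ge1$ with
\begin{equation}\label{H}
H\ge\log\Cov(\Omega,rn^{-3/2}),\qquad\text{where }\ \Omega:=X_{\delta'}\cap\big(z_0+\cB(2rK)\big).
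\end{equation}
The set $\Omega$ is deterministic.

\paragraph{Rounding.} Draw $w$ uniformly from $[0,r/\sqrt n)^n$. Partition $\R^n$ into half-open cubes with vertices in $w+(r/\sqrt n)\mathbb Z^n$. For $x\in X$, let $\pi(x)$ be the projection onto $X$ of the center of the cube containing $x$. Then $\|\pi(x)-x\|\le r$.

\paragraph{Sample pools.} Let $J:=\lceil\log_2(1/r)\rceil$ under Assumption \ref{a2}, and $J:=0$ under Assumption \ref{a3} alone. For $0\le j\le J$, put $u_j:=2^jr$. Put $\sigma_j:=\Lambda u_{j+1}$ for $j<J$, and $\sigma_J:=\sigma$. Set
\begin{equation}\label{pool}
\begin{gathered}
\alpha:=\frac{\epsilon}{32(J+1)},\qquad b_j:=\Big\lceil\frac{72\sigma_j^2}{\alpha^2}\Big\rceil,\\
M:=\Big\lceil64\Big(H+1+\log\frac{2(J+1)}p\Big)\Big\rceil,\qquad
\ell:=\Big\lceil8\log\frac{2(J+1)K}p\Big\rceil .
\end{gathered}
\end{equation}
Pool $j$ consists of $M$ blocks of $b_j$ samples. All samples are independent of each other and of $w$. A block is drawn when it is first needed, and is then stored.

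For a vector-valued function $\psi$ of $\xi$, the estimate $\Mean_j(\psi)$ is computed as follows. Select $\ell$ blocks of pool $j$, independently and uniformly, and average $\psi$ over each. For each of these $\ell$ averages, find the smallest ball centered at it that contains more than $\ell/2$ of them. Return an average whose ball has the least radius.

Algorithm \ref{alg1} combines these estimates over the scales $u_j$. It keeps its results in tables $\cT_0,\dots,\cT_J$, which are initially empty. Algorithm \ref{alg2} is the complete method.

\begin{algorithm}[H]
\caption{$\Estimate(y,j)$}\label{alg1}
\begin{algorithmic}[1]
\STATE If $\cT_j$ contains a pair $(y',v')$ with $\|y-y'\|\le u_j$, return the first such pair.
\STATE If $j=J$, set $v=\Mean_J(\nabla\tf(y,\cdot))$.
\STATE If $j<J$, set $(y',v')=\Estimate(y,j+1)$ and $v=v'+\Mean_j(\nabla\tf(y,\cdot)-\nabla\tf(y',\cdot))$.
\STATE Add $(y,v)$ to $\cT_j$ and return it.
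\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{A stochastic first-order method with reused samples for problem \eqref{prob}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $z_0$ and the parameters in \eqref{tol}--\eqref{pool}.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\hat z_k=\Restore(z_k,\delta')$ and $y_k=\pi(\hat z_k)$.
\STATE Set $(y_k',v_k)=\Estimate(y_k,0)$, $g_k=\Pi_{\cB(L_f)}(v_k)$ and $x=z_k$.
\REPEAT
\STATE $x^+=\Pi_X\big(x-\eta(g_k+\nabla P(x))\big)$.
\STATE If $\|x^+-x\|\le\eta\epsilon/4$, stop and output $(x^+,\lambda(x^+))$. Otherwise set $x=x^+$.
\UNTIL{the steps of round $k$ have total length at least $r$}
\STATE Set $z_{k+1}=x$.
\ENDFOR
\STATE Output $(z_0,0)$.
\end{algorithmic}
\end{algorithm}

The results in the rest of this section are proved in Subsection \ref{sec:pf-alg}. By a \emph{constraint evaluation} we mean one evaluation of $c$, one product of $\nabla c$ with a vector, and one projection onto $X$.

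\begin{thm}\label{thm:alg}
Let Assumption \ref{a1} and either Assumption \ref{a2} or Assumption \ref{a3} hold. Put $W:=\Delta\epsilon^{-3}$ in the first case and $W:=\Delta\epsilon^{-4}$ in the second. Let $(\bar x,\bar\lambda)$ be the output of Algorithm \ref{alg2}.
\begin{enumerate}
\item In every run, $\bar x\in X$ and $\|c(\bar x)\|\le\delta$.
\item With probability at least $1-p$, one has $\res(\bar x,\bar\lambda)\le\epsilon$. If $p\le\epsilon^2/(18L_f^2)$, then $\E[\res^2(\bar x,\bar\lambda)]\le\epsilon^2$.
\item Every run uses $\tO(\min\{H\epsilon^{-2},W\})$ samples, $\tO(W)$ evaluations of $\nabla\tf$, and $\tO(\Delta\epsilon^{-2}\delta^{-\theta}+\delta^{-2\theta})$ constraint evaluations.
\end{enumerate}
\end{thm}

Combining Theorems \ref{thm:geo} and \ref{thm:alg} gives our complexity bounds.

\begin{coro}\label{cor}
Let Assumption \ref{a1} and Assumption \ref{a2} (respectively, Assumption \ref{a3}) hold, and take $p=\epsilon^2/(18L_f^2)$. Algorithm \ref{alg2} outputs an $\epsilon$-SFSSP at the following costs.
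\begin{enumerate}
\item For any $\theta\ge1$, take $\delta=\delta'=\epsilon$. The sample complexity is $\tO(n\epsilon^{-2})$. The sample and operation complexities are also $\tO(\epsilon^{-\max\{3,\theta+1\}})$ (respectively, $\tO(\epsilon^{-\max\{4,\theta+2\}})$). There are $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ constraint evaluations.
\item Let $\theta<3/2$ and $d=\max\{1,\dim F\}$. More generally, let $\theta\ge1$ and let the constraints be $(d,\kappa,\omega)$-flat. Take
\[
\delta'=\Big(\frac{\min\{rn^{-3/2},a_0/2\}}{16\kappa}\Big)^{1/\omega},\qquad
\delta=\begin{cases}\max\{\delta',r/\mu\}&\text{if }\theta=1,\\ \delta'&\text{if }\theta>1.\end{cases}
\]
Then the sample complexity is
\[
\tO(d\,\epsilon^{-2}).
\]
If $\theta<2$, the sample and operation complexities are also $\tO(\epsilon^{-3})$ (respectively, $\tO(\epsilon^{-4})$). The number of constraint evaluations is $\tO(\epsilon^{-3})$ if $\theta=1$, and polynomial in $n/\epsilon$ otherwise.
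\item In the setting of (ii), let Assumption \ref{a2} hold, $X$ be bounded and $d\ge2$. Then the operation complexity is $\tO(\epsilon^{-3+1/(d-1)})$. Here the hidden factors also depend on $d$ and $\diam X$.
\end{enumerate}
\end{coro}

\begin{rem}
\begin{enumerate}
\item For every fixed problem covered by \cite[Theorems 1 and 2]{LMX}, the sample exponent falls from $\max\{\theta+2,2\theta\}$ or $\max\{4,2\theta\}$ to $2$. Up to logarithms, our bound is below $\epsilon^{-3}$ when $d\ll\epsilon^{-1}$, and below $\epsilon^{-4}$ when $d\ll\epsilon^{-2}$. For larger $d$ we claim no gain over these two orders. This is consistent with \cite{Arj}, whose hard instances have feasible sets of large dimension.
\item The method never computes a subspace $V_x$, a chart, or a cover of $F$. It uses $d$ only to choose the number $M$ of blocks.
\item Unlike the methods of \cite{LMX}, ours has an inner loop, stores samples and tables, and needs $\epsilon$ and bounds on the problem constants in advance. Table searches are not included in the counts above. The constant $C_0$ is exponential in the problem constants, as is the constant $\widetilde K_1$ in \cite[Theorem 1]{LMX}. It enters the sample bound of Corollary \ref{cor}(ii) linearly and the bound in (iii) exponentially. It does not enter (i).
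\end{enumerate}
\end{rem}

The last result shows that the exponent $2$ is optimal, and that ordinary sample average minimization does not give our guarantee. Its first part is a standard testing argument; compare \cite{Arora}.

\begin{prop}\label{prop}
Consider the problems that satisfy Assumptions \ref{a1} and \ref{a2} with $\theta=\gamma=1$ and $L_f,L_c,L_{\nabla c},C_c,\sigma,\Lambda\le2$.
\begin{enumerate}
\item Let $\epsilon\le1/8$. If a method uses at most $N$ samples and finds an $\epsilon$-SFSSP of every such problem with $\dim F=1$, then $N\ge1/(64\epsilon^2)$.
\item For every $N\ge1$ there is such a problem with $n=6$ and the following property. With probability at least $3/8$, every minimizer $x$ of $N^{-1}\sum_{i=1}^N\tf(\cdot,\xi_i)$ over $F$ has $\res(x,\lambda)\ge1$ for all $\lambda$.
\end{enumerate}
\end{prop}

\section{Proof of the main results}\label{sec:proof}

Assumption \ref{a1} is in force throughout this section.

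\subsection{Proof of the main result in Section \ref{sec:geo}}\label{sec:pf-geo}

We first describe the orbits of $S$. The length estimate is the usual \L ojasiewicz argument; see, for example, \cite{ABS}.

\begin{lemma}\label{l:restore}
Let $x\in X$, $x^i:=S^i(x)$, $e_i:=\|c(x^i)\|$ and $t\in(0,1]$.
\begin{enumerate}
\item One has $\|x^{i+1}-x^i\|\le e_i$ and $e_i^2-e_{i+1}^2\ge\gamma^2e_{i+1}^{2\theta}/(4L)$. Hence $(e_i)$ is nonincreasing, and $e_{q(t)}\le t$ for $q(t):=\lceil4LC_c^2\gamma^{-2}t^{-2\theta}\rceil$.
\item $\|\Restore(x,t)-x\|\le D(t):=2C_c+2^{\theta+2}\gamma^{-1}\int_{t/2}^{C_c}\tau^{1-\theta}d\tau$.
\item If $\theta<2$, then $\sum_i\|x^{i+1}-x^i\|\le\mu e_0^{2-\theta}$ and $\dist(x,F)\le\mu e_0^{2-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_i:=x^{i+1}-x^i$. By the definition of $S$, we have $-Ls_i-\nabla h(x^i)\in\cN_X(x^{i+1})$. In particular, $\langle\nabla h(x^i),s_i\rangle\le-L\|s_i\|^2$. The smoothness of $h$ and \eqref{eb} then give
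\begin{equation}\label{two}
e_i^2-e_{i+1}^2\ge L\|s_i\|^2,\qquad \gamma e_{i+1}^\theta\le2L\|s_i\|.
\end{equation}
Since $L\ge1$, the two inequalities in (i) follow. If $e_{q(t)}>t$, the first $q(t)$ steps would decrease $e_i^2$ by more than $C_c^2$ in total, which is impossible.

Call step $i$ \emph{fast} if $e_{i+1}\le e_i/2$. By (i), the fast steps have total length at most $2e_0$. Any other step has $e_{i+1}>0$ and $s_i\ne0$, and \eqref{two} gives
\[
\|s_i\|\le\frac{e_i^2-e_{i+1}^2}{L\|s_i\|}\le\frac{2(e_i^2-e_{i+1}^2)}{\gamma(e_i/2)^\theta}
\le\frac{2^{\theta+2}}\gamma\int_{e_{i+1}}^{e_i}\tau^{1-\theta}d\tau .
\]
If such a step starts outside $X_t$, then $e_{i+1}>t/2$. Summing proves (ii).

For $\theta<2$, summing over all steps bounds the total length by $2e_0+16e_0^{2-\theta}/(\gamma(2-\theta))\le\mu e_0^{2-\theta}$. Thus $(x^i)$ converges, and its limit lies in $F$ by the second inequality in \eqref{two}.
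\end{proof}

The next lemma converts flatness into one step of a covering argument.

\begin{lemma}\label{l:step}
Let the constraints be $(d,\kappa,\omega)$-flat. If $A\subseteq X_t$, $\diam A\le a$ and $0<\max\{16\kappa t^\omega,8\kappa a^{2\omega}\}\le u\le a$, then $\Cov(A,u)\le(9a/u)^d$.
\end{lemma}

\begin{proof}
Fix $x\in A$. By \eqref{flat}, each point of $A$ is within $\kappa(2t^\omega+a^{2\omega})\le u/4$ of its projection onto $x+V_x$. These projections lie in a ball of radius $a$ in $x+V_x$. Cover that ball by at most $(1+8a/u)^d\le(9a/u)^d$ balls of radius $u/4$. The points of $A$ that project into one such ball form a set of diameter at most $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:geo}}]
(i) Let $\omega=2-\theta\in(1/2,1]$, and first take $x,y\in F$. Adding the first-order expansions of $c(x)$ and $c(y)$ about the midpoint gives $\|c((x+y)/2)\|\le L_{\nabla c}\|y-x\|^2/8$. By Lemma \ref{l:restore}(iii),
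\begin{equation}\label{mid}
\dist\big((x+y)/2,F\big)\le\mu'\|y-x\|^{2\omega},\qquad \mu':=\mu L_{\nabla c}^\omega .
\end{equation}
With $\nu:=8\mu'/(1-2^{1-2\omega})$, we claim that
\begin{equation}\label{tan}
\dist(y-x,T_F(x))\le\nu\|y-x\|^{2\omega}.
\end{equation}
Since $0\in T_F(x)$, we may suppose that $\nu\|y-x\|^{2\omega}\le\|y-x\|$. Let $y^0=y$, and let $y^{i+1}$ be a point of $F$ nearest to $(x+y^i)/2$. Put $v^i:=2^i(y^i-x)$. By \eqref{mid},
\[
\|v^{i+1}-v^i\|\le2\mu'\,2^{-i(2\omega-1)}\|v^i\|^{2\omega}.
\]
If $\|v^j\|\le2\|v^0\|$ for all $j\le i$, then $\sum_{j\le i}\|v^{j+1}-v^j\|\le\nu\|v^0\|^{2\omega}\le\|v^0\|$, and so $\|v^{i+1}\|\le2\|v^0\|$. By induction, $(v^i)$ converges to a vector within $\nu\|v^0\|^{2\omega}$ of $v^0$. The limit belongs to $T_F(x)$, which proves \eqref{tan}.

Now take $x,y\in X$, with nearest points $x_F,y_F\in F$. Put $V_x:=\spn T_F(x_F)$ and $e:=\|c(x)\|^\omega+\|c(y)\|^\omega\le2C_c$. Lemma \ref{l:restore}(iii) gives $\|x-x_F\|+\|y-y_F\|\le\mu e$. Applying \eqref{tan} to $x_F$ and $y_F$, we obtain
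\[
\dist(y-x,V_x)\le\mu e+\nu(\|y-x\|+\mu e)^{2\omega}\le(\mu+4\nu\mu^2C_c)\,e+2\nu\|y-x\|^{2\omega}.
\]
Thus \eqref{flat} holds with $\kappa=\mu+4\nu\mu^2C_c+2\nu$.

(ii) For $x\in X_s$, choose $n-d$ orthonormal left singular vectors of $\nabla c(x)$ whose singular values are at least $s$. Let $V_x$ be their orthogonal complement. Then
\[
s\dist(y-x,V_x)\le\|\nabla c(x)^T(y-x)\|\le\|c(x)\|+\|c(y)\|+L_{\nabla c}\|y-x\|^2/2 .
\]
For $x\notin X_s$, take $V_x=\{0\}$ and use $\|y-x\|\le(s+\|y-x\|^2)/(2\sqrt s)\le(\|c(x)\|+\|y-x\|^2)/s$.

(iii) Note that $a_0\le1/16$ and $8\kappa a_0^{2\omega}=a_0/2$. Define
\[
t_0:=\Big(\frac{a_0}{32\kappa}\Big)^{1/\omega},\quad q:=q(t_0),\quad R_0:=4qC_c+a_0,\quad i_0:=\Big\lceil\frac{2^{q+2}R_0}{a_0}\Big\rceil .
\]
Then $t\le t_0\le a_0/4$ and $R_0\ge4$. We proceed in four steps.

\emph{Step 1: chains.} A \emph{chain} is a finite sequence in $X_{t_0}$ whose consecutive points are at most $a_0/4$ apart. For $z\in X_{t_0}$, let $E_i(z)$ be the set of endpoints of chains with $i$ steps that start at $z$. We claim that
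\begin{equation}\label{chain}
\Cov(E_i(z),a_0/2)\le18^{di}.
\end{equation}
This is clear for $i=0$. Given a cover of $E_i(z)$, enlarge each of its sets by $a_0/4$ and intersect with $X_{t_0}$. The resulting sets cover $E_{i+1}(z)$ and have diameter at most $a_0$. By Lemma \ref{l:step}, each of them is covered by $18^d$ sets of diameter at most $a_0/2$. This proves \eqref{chain}.

\emph{Step 2: the scale $R_0$.} The map $S$ is $2$-Lipschitz on $X$, so $\Phi:=S^q$ is $2^q$-Lipschitz. By Lemma \ref{l:restore}(i), $\Phi$ maps $X$ into $X_{t_0}$ and moves each point by at most $qC_c$.

Let $B\subseteq X$ have diameter at most $R_0$, and fix $x\in B$. For $y\in B$, divide the segment $[x,y]\subseteq X$ into $i_0$ equal parts. The images of the division points under $\Phi$ form a chain. Hence $\Phi(B)\subseteq E_{i_0}(\Phi(x))$. The preimage under $\Phi$ of a set of diameter at most $a_0/2$ has diameter at most $2qC_c+a_0/2=R_0/2$. So \eqref{chain} gives
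\begin{equation}\label{double}
\Cov(B,R_0/2)\le18^{di_0}.
\end{equation}
If $B\subseteq X_{t_0}$, the chain ending at $\Phi(y)$ can be continued through $S^{q-1}(y),\dots,S(y),y$. Indeed, by Lemma \ref{l:restore}(i) these points lie in $X_{t_0}$ and the steps have length at most $t_0$. In this case
\begin{equation}\label{near}
\Cov(B,a_0/2)\le18^{d(i_0+q)}.
\end{equation}

\emph{Step 3: larger scales.} Let $B\subseteq X$ have diameter at most $R'$, where $R'\ge R_0$, and fix $x\in B$. By convexity, $x+(R_0/R')(B-x)$ is a subset of $X$. Applying \eqref{double} to it and scaling back gives $\Cov(B,R'/2)\le18^{di_0}$.

At most $\log_2(2+R)$ such halvings split $A$ into subsets of diameter at most $R_0$. We apply \eqref{near} to each subset. Since $18\le2^5$, this yields
\begin{equation}\label{coarse}
\Cov(A,a_0)\le18^{di_0\log_2(2+R)+d(i_0+q)}\le(2+R)^{5(2i_0+q)d}.
\end{equation}

\emph{Step 4: smaller scales.} Define $a_{i+1}:=8\kappa a_i^{2\omega}$. The numbers $\beta_i:=(8\kappa)^{1/(2\omega-1)}a_i$ satisfy $\beta_0\le1/2$ and $\beta_{i+1}=\beta_i^{2\omega}$. Hence $(a_i)$ decreases and $a_i\le2^{-(2\omega)^i}$. Let $k\ge1$ be the first index with $a_k\le u$. Since $a_{k-1}>u$, we have $(2\omega)^{k-1}\le\log_2(1/u)$.

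For $i=0,\dots,k-1$, use Lemma \ref{l:step} to pass from diameter $a_i$ to diameter $\max\{a_{i+1},u\}$. This covers any subset of $A$ of diameter at most $a_0$ by at most
\[
(9^ka_0/u)^d\le(9^{k-1}/u)^d\le\big(\log_2(1/u)\big)^{d\log9/\log(2\omega)}u^{-d}
\]
sets of diameter at most $u$. Together with \eqref{coarse}, this proves \eqref{cover} with $C_0=\max\{5(2i_0+q),\log9/\log(2\omega)\}$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:alg}}\label{sec:pf-alg}

The first lemma concerns a single inner step. It holds however inaccurate the gradient estimate is.

\begin{lemma}\label{l:inner}
Let $x\in X_\delta$, $\|g\|\le L_f$, $x^+=\Pi_X(x-\eta(g+\nabla P(x)))$ and $s=x^+-x$. Then $\|s\|\le r$, $x^+\in X_\delta$, and
\begin{align}
\langle g,s\rangle+P(x^+)-P(x)&\le-\|s\|^2/(2\eta),\label{desc}\\
\dist\big(0,g+\nabla P(x^+)+\cN_X(x^+)\big)&\le2\|s\|/\eta.\label{resid}
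\end{align}
\end{lemma}

\begin{proof}
The map $I-\Pi_{\cB(\delta/2)}$ is nonexpansive and fixes $0$. Hence $\lambda(\cdot)$ is $\rho L_c$-Lipschitz, and $\|\lambda(\cdot)\|\le\rho\|c(\cdot)\|$. It follows that $\nabla P$ is $\rho L$-Lipschitz on $X$, and that $\|s\|\le\eta(L_f+\rho L_c\delta)\le r$.

The definition of $x^+$ gives $-s/\eta-g-\nabla P(x)\in\cN_X(x^+)$, and thus $\langle g+\nabla P(x),s\rangle\le-\|s\|^2/\eta$. Since $\eta\rho L\le1$, these two relations imply \eqref{resid} and \eqref{desc}, respectively.

Suppose that $\|c(x^+)\|>\delta$. Then $P(x^+)>P(x)$, so \eqref{desc} gives $\|s\|/\eta<2L_f$. By \eqref{resid},
\[
\dist\big(0,\nabla P(x^+)+\cN_X(x^+)\big)<5L_f .
\]
On the other hand, $\lambda(x^+)=\tau c(x^+)$ for some $\tau\ge\rho/2$. Since $\cN_X(x^+)$ is a cone, \eqref{eb} shows that this distance is at least $\rho\gamma\delta^\theta/2=5L_f$. This contradiction proves that $x^+\in X_\delta$.
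\end{proof}

We record some consequences that hold in every run. By Lemma \ref{l:inner}, all iterates of round $k$ lie in $X_\delta$ and within $2r$ of $z_k$. Moreover, $\|\hat z_k-z_k\|\le r$. In the first case of \eqref{tol} this holds because $\hat z_k=z_k$, and in the second it follows from Lemma \ref{l:restore}(iii). Therefore
\begin{equation}\label{where}
\hat z_k\in\Omega,\qquad y_k\in\cG:=\pi(\Omega),\qquad\|y_k-z_k\|\le2r,\qquad\|y_{k+1}-y_k\|\le6r .
\end{equation}

The next lemma shows that the pools stay reliable, although the query points depend on them.

\begin{lemma}\label{l:est}
With probability at least $1-p$, in every round $k$ that is executed,
\begin{equation}\label{acc}
\|g_k-\nabla f(x)\|\le\epsilon/16\qquad\text{for all }x\in X\text{ with }\|x-z_k\|\le2r .
\end{equation}
\end{lemma}

\begin{proof}
We may regard all blocks as drawn in advance.

We first bound the size of $\cG$. A set of diameter at most $rn^{-3/2}$ lies in a box whose sides are $1/n$ times the grid spacing. Independently in each coordinate, this box meets two grid intervals with probability $1/n$, and one otherwise. The expected number of cubes that it meets is thus $(1+1/n)^n\le e$. By \eqref{H}, we get $\E|\cG|\le e^{H+1}$.

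Now condition on $w$, which fixes the finite set $\cG$. Call the maps $\nabla\tf(y,\cdot)$ with $y\in\cG$ \emph{admissible} at level $J$. At level $j<J$, the admissible maps are $\nabla\tf(y,\cdot)-\nabla\tf(y',\cdot)$ with $y,y'\in\cG$ and $\|y-y'\|\le u_{j+1}$. Each level has at most $|\cG|^2$ admissible maps, and they do not depend on the pools. The call $\Estimate(y,j)$ always returns a point within $u_j$ of $y$. With \eqref{where}, this shows that $\Mean_j$ is applied only to admissible maps.

An admissible map $\psi$ at level $j$ satisfies $\E\|\psi-\E\psi\|^2\le\sigma_j^2$. This follows from Assumption \ref{a1}(iii) if $j=J$, and from Assumption \ref{a2} otherwise. Call a block \emph{bad} for $\psi$ if the average of $\psi$ over it is farther than $\alpha/3$ from $\E\psi$. By Chebyshev's inequality, a block is bad with probability at most $9\sigma_j^2/(b_j\alpha^2)\le1/8$. By Hoeffding's inequality, more than $M/4$ blocks are bad with probability at most $e^{-M/32}$.

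Let $\mathcal E$ be the event that no admissible map has more than $M/4$ bad blocks. We take a union bound, average over $w$, and use $\min\{1,a\}\le\sqrt a$. This gives
\[
\Pr(\mathcal E^c)\le\E\min\big\{1,(J+1)|\cG|^2e^{-M/32}\big\}\le(J+1)e^{H+1-M/64}\le p/2 .
\]

Fix $w$ and pools for which $\mathcal E$ holds. In a call of $\Mean_j$, the map $\psi$ is determined before the $\ell$ blocks are selected. Given the past, Hoeffding's inequality bounds by $e^{-\ell/8}$ the probability that at least $\ell/2$ selected blocks are bad. There are at most $(J+1)K$ calls. So, except with probability $p/2$, every call has more than $\ell/2$ averages within $\alpha/3$ of $\E\psi$.

In such a call, the ball of radius $2\alpha/3$ about any accurate average contains more than $\ell/2$ averages. The ball of the returned average therefore has radius at most $2\alpha/3$. It contains an accurate average, since two majorities intersect. Hence $\|\Mean_j(\psi)-\E\psi\|\le\alpha$.

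Downward induction on $j$ now shows that $\|v-\nabla f(y)\|\le(J-j+1)\alpha$ for all $(y,v)\in\cT_j$. Since $\nabla f(y_k')\in\cB(L_f)$, we obtain $\|g_k-\nabla f(y_k')\|\le\epsilon/32$. If $\|x-z_k\|\le2r$, then $\|x-y_k'\|\le5r$ by \eqref{where} and $\|y_k-y_k'\|\le r$. As $5\Lambda r=\epsilon/32$, this proves \eqref{acc}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:alg}}]
Each inner step that does not stop the method has length more than $\eta\epsilon/4$. A round therefore has at most $1+4r/(\eta\epsilon)$ steps, and the method terminates. Statement (i) follows from Lemma \ref{l:inner} and $z_0\in X_{\delta/2}$.

(ii) Suppose that \eqref{acc} holds. For a step $s=x^+-x$ of round $k$, integrating $\nabla f$ along the segment gives $f(x^+)-f(x)\le\langle g_k,s\rangle+\epsilon\|s\|/16$. If the step does not stop the method, then \eqref{desc} yields
\[
(f+P)(x^+)-(f+P)(x)\le-\frac{\|s\|^2}{2\eta}+\frac\epsilon{16}\|s\|\le-\frac\epsilon{16}\|s\| .
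\]
Each completed round thus decreases $f+P$ by at least $\epsilon r/16$. Since $P\ge0$ and $P(z_0)=0$, the total decrease is at most $\Delta<K\epsilon r/16$. So the method stops inside some round, and \eqref{resid} and \eqref{acc} give
\[
\res(\bar x,\bar\lambda)\le\epsilon/2+\epsilon/16=9\epsilon/16 .
\]
By Lemma \ref{l:est}, this happens with probability at least $1-p$.

In any run, the residual of the output is at most $2L_f+\epsilon/2\le3L_f$. This follows from \eqref{resid} if the method stops inside a round, and from $\res(z_0,0)\le L_f$ otherwise. For $p\le\epsilon^2/(18L_f^2)$, we conclude that
\[
\E[\res^2(\bar x,\bar\lambda)]\le(9\epsilon/16)^2+9L_f^2p\le\epsilon^2 .
\]

(iii) The points stored in $\cT_j$ are among the $y_k$, and are pairwise more than $u_j$ apart. By the last inequality in \eqref{where},
\begin{equation}\label{table}
|\cT_j|\le1+6rK/u_j=\cO\big(1+\Delta/(\epsilon u_j)\big).
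\end{equation}
Each entry of $\cT_j$ corresponds to one call of $\Mean_j$. So the number of evaluations of $\nabla\tf$ is at most
\begin{equation}\label{work}
2\ell\sum_{j=0}^Jb_j|\cT_j| .
\end{equation}
Under Assumption \ref{a2}, we have $r\le u_j\le2$ and $u_J\ge1$, and hence $b_j=\tO(u_j^2\epsilon^{-2})$ for all $j$. By \eqref{table}, the quantity \eqref{work} is then $\tO(\Delta\epsilon^{-3})$. Under Assumption \ref{a3} alone, we have $J=0$, $b_0=\cO(\epsilon^{-2})$ and $|\cT_0|\le K=\cO(\Delta\epsilon^{-2})$. In that case \eqref{work} is $\tO(\Delta\epsilon^{-4})$.

Blocks are drawn only when needed, so the number of samples is at most \eqref{work}. It is also at most the total pool size $M\sum_jb_j=\tO(H\epsilon^{-2})$.

Finally, $\delta\le\epsilon$ implies $1/\eta=\cO(\delta^{-\theta})$. There are thus $\cO(\Delta\epsilon^{-2}\delta^{-\theta})$ inner steps. By Lemma \ref{l:restore}(i), computing $z_0$ takes $\cO(\delta^{-2\theta})$ steps. Computing $\hat z_k$ takes none if $\delta'=\delta$. Otherwise $\theta=1$, and the same lemma gives $e_{i+1}^2\le e_i^2/(1+\gamma^2/(4L))$, so that $\cO(1+\log(\delta/\delta'))$ steps suffice in each round.
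\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The stated tolerances satisfy $\delta'\le\delta\le\epsilon$ and \eqref{tol}. By Theorem \ref{thm:alg} and Jensen's inequality, the output is an $\epsilon$-SFSSP. Since $\inf_Xf\ge Q_1^*-C_c^2/2$, Lemma \ref{l:restore}(ii) allows the choice
\[
\Delta=1+f(\xin)-Q_1^*+C_c^2/2+L_fD(\delta/2).
\]
This is $\cO(1)$ for $\theta<2$, $\cO(\log(2/\delta))$ for $\theta=2$, and $\cO(\delta^{2-\theta})$ for $\theta>2$.

(i) The set $\Omega$ has diameter at most $4rK$. Hence \eqref{H} holds with $H=n\log(1+16Kn^{3/2})=\tO(n)$. Now apply Theorem \ref{thm:alg}(iii).

(ii) Let $u_*:=\min\{rn^{-3/2},a_0/2\}$, so that $16\kappa(\delta')^\omega=u_*$. By Theorem \ref{thm:geo}(iii), condition \eqref{H} holds with
\[
H=C_0d\log\big[(2+4rK)\log_2(1/u_*)\big]+d\log(1/u_*).
\]
Both $rK$ and $1/u_*$ are bounded by polynomials in $n/\epsilon$, so $H=\tO(d)$. Moreover, $\Delta=\cO(1)$ if $\theta<2$, and $1/\delta=\cO(1/\epsilon)$ if $\theta=1$. Again apply Theorem \ref{thm:alg}(iii).

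(iii) Take $\Delta=1+L_f\diam X$. Levels $0$ and $1$ contribute $\tO(\epsilon^{-2})$ to \eqref{work}. For $j\ge2$, the points $\hat z_k$ that correspond to the entries of $\cT_j$ lie in $\Omega$ and are pairwise more than $u_j-2r\ge u_j/2$ apart. Hence $|\cT_j|\le\Cov(\Omega,u_j/2)$. Theorem \ref{thm:geo}(iii), with $R=\diam X$ and $u=\min\{u_j/2,a_0/2\}\ge u_*$, gives $|\cT_j|=\tO(u_j^{-d})$.

Together with \eqref{table}, this bounds the contribution of level $j$ by $\tO(\epsilon^{-2}\min\{u_j/\epsilon,u_j^{2-d}\})$. The claim follows from
\[
\min\{u_j/\epsilon,\,u_j^{2-d}\}\le(u_j/\epsilon)^{\frac{d-2}{d-1}}\,(u_j^{2-d})^{\frac1{d-1}}=\epsilon^{-1+\frac1{d-1}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
(i) Let $X=\R\times[-1,1]$, $c(x)=x_2$ and $\tf(x,\xi)=(1+x_1^2)^{1/2}-\xi x_1$. Let $\xi$ be normal with variance $1$ and mean $\pm4\epsilon$. Both problems belong to the stated class, and
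\[
\res(x,\lambda)\ge\big|x_1(1+x_1^2)^{-1/2}\mp4\epsilon\big| .
\]
By Markov's inequality, an $\epsilon$-SFSSP has $x_1>0$ with probability at least $3/4$ for the plus sign, and at most $1/4$ for the minus sign. The two laws of the $N$ samples therefore have total variation distance at least $1/2$. Their Kullback--Leibler divergence is $32N\epsilon^2$, so Pinsker's inequality gives $4\epsilon\sqrt N\ge1/2$.

(ii) Let $X=[0,1]^5\times[-1,1]$, write $x=(x',x_6)$, and let $c(x)=x_6$. Fix a smooth function $\phi:\R^5\to[0,1]$ that is supported in the unit ball and has $\phi(0)=1$. Let $\xi=(\chi,\zeta)$, where $\chi$ is a uniform sign and $\zeta$ is independent of $\chi$ and uniform on $[1/3,2/3]^5$. For $s\in(0,1/3)$, put
\[
\tf(x,\xi)=x_1+2N\chi\,\phi\big((x'-\zeta)/s\big).
\]
Then $f(x)=x_1$. A fixed point lies in the support of the second term with probability $\cO(s^5)$. The gradient and Hessian of that term thus have second moments $\cO(N^2s^3)$ and $\cO(N^2s)$. Integrating the Hessian along segments shows that, for small $s$, Assumptions \ref{a1} and \ref{a2} hold with $\sigma=\Lambda=1$.

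For small $s$, the $N$ sampled supports are also disjoint with probability at least $3/4$. With probability at least $3/8$, this happens and $\chi_1=-1$. The sample average is then negative at $(\zeta_1,0)$ and nonnegative outside the supports. So every minimizer lies in a support and has $0<x_1<1$. At such a point, every vector in $\nabla f(x)+\nabla c(x)\lambda+\cN_X(x)$ has first coordinate $1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

In \cite{LMX}, the error bound \eqref{eb} serves to drive the iterates toward feasibility. We have shown that it also limits the size of the set in which they then move. As a result, an $\epsilon$-SFSSP can be found from $\tO(d\epsilon^{-2})$ samples, and the exponent of $\epsilon$ is optimal.

Several questions are left open. We have not proved that the linear dependence on $d$ is necessary, and we do not claim that the exponent in Corollary \ref{cor}(iii) is the best possible. For $\theta\ge3/2$, the argument for \eqref{tan} breaks down, and we do not know whether $\dim F$ alone controls the sample complexity. Finally, for $\theta>1$, it would be useful to remove the polynomial dependence on $n$ from the number of constraint evaluations in Corollary \ref{cor}(ii).

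\end{document}
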